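# Mini-Batch Algorithms for Losses That Are Non-Negative Only on the Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch methods converge faster when the optimal expected loss is small, provided that the losses are smooth and non-negative on the whole space. We ask what remains true when the losses are non-negative only on the feasible set. For every compact convex domain, we show that the best constant in the small-loss rate is given, up to absolute factors, by the Gaussian width of the domain's caps. One accelerated algorithm attains it with a linear mini-batch speed-up, whereas the usual projected methods fail already on the simplex. We also find a sharp threshold for dimension-free rates: the exponents measuring the curvature and the smoothness of the boundary should sum to at least 1/2.

## 1 Introduction

Our subject is the problem

$$\min_{w\in\mathcal W}L(w),\qquad L(w)=\mathbb E_z\,\ell(w,z),$$

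where each $\ell(\cdot,z)$ is convex and $H$-smooth, and $\mathcal W$ is a convex set of radius $D$. A mini-batch method reads $m=nb$ i.i.d. examples in $n$ rounds of $b$ examples each. Write $L^\star=L(w^\star)$ for the minimum.

Cotter, Shamir, Srebro and Sridharan [2] showed that, for non-negative losses, acceleration makes mini-batches useful even when $L^\star$ is small. Woodworth and Srebro [21] sharpened their bound to the optimal

$$O\left(\sqrt{\frac{HD^2L^\star}{bn}}+\frac{HD^2}{bn}+\frac{HD^2}{n^2}\right).\tag{1}$$

Both analyses rest on the self-bounding inequality $\|\nabla f(w)\|^2\le 4Hf(w)$ of [19]. In [2] it is stated for non-negative functions on $\mathcal W$. It actually needs non-negativity outside $\mathcal W$ too, as noted in [23]: take $f(w)=w$ on $[0,1]$.

This is harmless for losses that are non-negative everywhere. Non-negativity on $\mathcal W$ is nevertheless the natural condition for a constrained problem. Any loss meets it after we subtract its minimum over $\mathcal W$. Then $L^\star$ becomes $\mathbb E[\ell(w^\star,z)-\min_{\mathcal W}\ell(\cdot,z)]$, which measures how much the examples disagree about the best feasible point. So we ask:

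> On which domains does non-negativity on $\mathcal W$ give a rate of the form (1), with what constant, and by what algorithm?

Our contributions are as follows.

- We define an affine invariant $\kappa(\mathcal W)$, the *cap constant*. For losses with values in $[0,M]$, where $M\ge HD^2$, Algorithm 1 attains (1) with $\kappa M$ in place of $HD^2$ in the first two terms. It does not need to know $\kappa$, $M$ or $L^\star$.
- We prove that on every domain the constant $\kappa M$ is optimal among all learning rules, up to an absolute factor.
- For domains of given curvature and boundary smoothness, we determine the dimension-free number of rounds needed to reach an accuracy $\epsilon\ge L^\star$.
- We compute $\kappa$ for standard domains. On the simplex, the Euclidean algorithms of [2] have error $\Omega(1/\sqrt m)$ even when $L^\star=0$, while ours has error $O(\log m/m)$.

---

**Algorithm 1: Anchored Accelerated Gradient**

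Parameters: smoothness $H$, mini-batch size $b$. Here $P_{\mathcal W}$ is Euclidean projection.

Set the anchor $s:=P_{\mathcal W}(0)$. For $T=1,2,4,\dots$, as long as $4T-2\le n$:

1. Set $\lambda:=2H(1+1000T/b)$ and $w_0=y_0:=P_{\mathcal W}(0)$.
2. Let $\bar G$ be the average of $\nabla\ell(s,z)$ over $T$ fresh mini-batches.
3. For $t=1,\dots,T$, let $\ell_t$ be the average loss on a fresh mini-batch, and set
$$\begin{aligned}
x_t&:=\tfrac{t-1}{t+1}y_{t-1}+\tfrac2{t+1}w_{t-1}, &G_t&:=\nabla\ell_t(x_t)-\nabla\ell_t(s)+\bar G,\\
w_t&:=P_{\mathcal W}\Big(-\tfrac1\lambda\textstyle\sum_{i\le t}iG_i\Big), &y_t&:=\tfrac{t-1}{t+1}y_{t-1}+\tfrac2{t+1}w_t.
\end{aligned}$$
4. Draw $t\in\{1,\dots,T\}$ with probability proportional to $t^2$, and set $s:=x_t$.

Return $\hat w:=y_T$ from the last stage.

---

## 2 Preliminaries

The domain $\mathcal W$ is compact and convex, of dimension at least one. We work in its affine hull, so it has an interior. In the main text the norm is Euclidean and $D=\max_{\mathcal W}\|w\|$. Appendix A treats other norms. The letters $C,c$ denote positive absolute constants.

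Fix $H>0$ and $M\ge HD^2$. A problem is *admissible* if every $\ell(\cdot,z):\mathcal W\to[0,M]$ is convex with an $H$-Lipschitz gradient on $\mathcal W$. Nothing is assumed outside $\mathcal W$. A *learner* is any possibly randomized rule mapping $m$ examples to a point of $\mathcal W$. We write $\Delta(w)=L(w)-L^\star$.

Some bound like $M$ is unavoidable.

**Example 1.** On the unit ball, let the loss be $M(1-sw_1)/2$ with probability $1/(2m)$ and zero otherwise, for a hidden random sign $s$. Then $L^\star=0$. With probability at least $1/2$ the sample does not reveal $s$, so every learner has average error at least $M/(8m)$.

**Definition 1.** Given affine functions $a_1,\dots,a_N:\mathcal W\to[0,1]$ and $r>0$, their *cap* is $\mathcal W_r=\{w\in\mathcal W:\sum_ia_i(w)\le r\}$. The *width* of a non-empty cap is

$$\omega=\mathbb E\max_{w\in\mathcal W_r}\sum_{i=1}^Ng_ia_i(w),$$

where the $g_i$ are independent standard Gaussians. The *cap constant* $\kappa(\mathcal W)$ is the supremum of $\omega^2/r$ over all $N$, $a_i$ and $r$. For $h\in[0,1]$, let $\kappa_h$ be the same supremum restricted to $r\ge hN$.

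Thus $\kappa_0=\kappa$. A single function with range $[0,1]$ and $r=1$ shows that $\kappa_h\ge1/(2\pi)$.

Existing mini-batch bounds for constrained problems depend on the gradient variance, either uniformly [12] or at $w^\star$ [7]. In our setting that variance can be of order one when $L^\star=0$, and these bounds then give $1/\sqrt m$. D'Orazio et al. [3] introduced the shifted value of $L^\star$ described above. Without strong convexity, their bound in terms of it controls a Bregman divergence of $L$, which vanishes identically for linear losses.

In online learning, small-loss bounds for linear losses are known on the simplex [4], on $\ell_p$ balls [14], and, with a logarithmic factor, on sets with a self-concordant barrier [17]. Sakaue [18] proves small-loss regret bounds for convex losses shifted by their minima over the domain, without smoothness. These results are sequential, and they anticipate the statistical part of our upper bound in special cases. Curvature of the domain is also known to help with linear losses [6]. To our knowledge, the characterization for every domain, its attainment with accelerated mini-batches, and the threshold in Section 4 are new.

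Algorithm 1 combines accelerated dual averaging [22] with the control variate of SVRG [9], in the growing stages of [5]. Related schemes give instance-dependent bounds for strongly convex problems [8, 11].

## 3 Convergence Guarantees

**Theorem 1.** *For every admissible problem, $n\ge2$ and $b\ge1$, Algorithm 1 satisfies*

$$\mathbb E L(\hat w)-L^\star\le C\left(\sqrt{\frac{\kappa ML^\star}{bn}}+\frac{\kappa M}{bn}+\frac{HD^2}{n^2}\right).$$

*More generally, for every $h\in[0,1]$ the bound holds with $\kappa_h$ in place of $\kappa$ and $L^\star+hM$ in place of $L^\star$ on the right.*

**Theorem 2.** *Fix any $\mathcal W$, $H$ and $M$ as above. For every sufficiently small $\bar L>0$ there is an $m_0$ with the following property. For all $m\ge m_0$ and every learner, some admissible problem with $L^\star\le\bar L$ has*

$$\mathbb EL(\hat w)-L^\star\ge\frac1{15}\sqrt{\frac{\kappa M\bar L}{m}}.$$

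Consequently, a guarantee of the form $\sqrt{VL^\star/m}+V/m$, valid for all $m$ and all admissible problems, requires $V\ge\kappa M/225$. Algorithm 1 achieves $V=C\kappa M$, and mini-batching adds only the deterministic term $HD^2/n^2$.

The following lemma replaces the self-bounding inequality. The part of a gradient that is not small consists of gradients of non-negative affine functions, and the loss controls these functions throughout the domain.

**Lemma 3.1.** *Let $f:\mathcal W\to[0,M]$ be convex and $H$-smooth, and let $x\in\mathcal W$. Then $\nabla f(x)=v+\sum_{k\ge0}\nabla a_k$, where $D\|v\|\le2\sqrt{Mf(x)}$ and the $a_k:\mathcal W\to[0,\rho_k]$ are finitely many affine functions satisfying*

$$\rho_k\le4\cdot2^{-k}M,\qquad \rho_ka_k(w)\le8\cdot2^{-k}M\,\big(f(w)+f(x)\big)\quad\text{for all }w\in\mathcal W.$$

We outline the arguments here. Appendix B has the full proofs.

**Proof sketch for Theorem 1.** The gradient noise at $w^\star$ can be large, but the control variate cancels it in each step. It enters a stage only through $\bar G$, as one fixed linear perturbation of $L$ estimated from $bT$ examples. The remaining noise shrinks from stage to stage. By Lemma 3.1, the perturbation consists of a small vector and empirical processes of non-negative affine functions. Points of small risk lie in caps of these functions, where Definition 1 applies.

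**Proof sketch for Theorem 2.** Take a nearly extremal cap, and let its affine functions occur as rare losses. Add a small smooth convex term that makes the risk constant on the cap and larger outside it. The best point of the cap is then decided by the $1/\sqrt m$ fluctuations of the probabilities of the rare losses. A learner can recover only part of these fluctuations.

## 4 Optimizing with Mini-Batches

In this section we treat $H$, $D$ and $M$ as constants. By Theorem 1, accuracy $\epsilon$ is reached after

$$n=O\left(\frac{\kappa}{b\epsilon}\Big(\frac{L^\star}{\epsilon}+1\Big)+\frac1{\sqrt\epsilon}\right)$$

rounds. In a parallel setting, this bound improves linearly in $b$ up to $b\approx\kappa(L^\star+\epsilon)/\epsilon^{3/2}$. In a serial setting, batches up to this size change the bound on $m$ by only a constant factor.

We next ask when the dimension can be removed. For a unit vector $u$, let $\delta(u,w)=\max_{w'\in\mathcal W}\langle u,w'-w\rangle$.

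**Definition 2.** Let $\alpha,\beta\in[0,\frac12]$. The domain is *$(\alpha,\beta,\Lambda)$-round* if it has diameter at most $\Lambda$, contains a ball of radius $1/\Lambda$, and satisfies

$$\|w-w'\|\le\Lambda\big(\delta(u,w)+\delta(u,w')\big)^\alpha,\qquad\|u-u'\|\le\Lambda\big(\delta(u,w)+\delta(u',w)\big)^\beta$$

for all $w,w'\in\mathcal W$ and unit vectors $u,u'$. We take $0^0=1$.

The exponent $\alpha$ limits flat pieces of the boundary, and equals $1/2$ for strongly convex sets. The exponent $\beta$ limits corners, and equals $1/2$ when a ball of fixed radius rolls freely inside the set. Only their sum turns out to matter.

**Theorem 3.** *Let $\gamma=\min\{\alpha+\beta,\frac12\}$.*

*(i) Every $(\alpha,\beta,\Lambda)$-round domain has $\kappa_h\le9\Lambda^6h^{2\gamma-1}$ for $h\in(0,1]$. If $\alpha+\beta\ge\frac12$, then $\kappa\le9\Lambda^6$.*

*(ii) For every $m$ and $0<\epsilon\le c\,m^{-1/(2-2\gamma)}$, there is an $(\alpha,\beta,10)$-round domain on which every learner has error greater than $\epsilon$ for some distribution of affine losses with values in $[0,1]$ and $L^\star\le\epsilon$.*

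Consider the regime $L^\star\le\epsilon$, which [2] singles out as the one where acceleration matters most. Theorem 1 with $h=\epsilon$, together with Theorem 3, shows that over $(\alpha,\beta,10)$-round domains of all dimensions the optimal number of rounds is

$$n=\Theta\left(\frac1{b\,\epsilon^{2-2\gamma}}+\frac1{\sqrt\epsilon}\right).$$

The necessity of the second term is the classical lower bound on the ball for first-order methods that query $O(1)$ points per round [15, 21].

| Domain | Examples needed | Linear speed-up until |
|---|---|---|
| $\alpha+\beta\ge1/2$ | $\epsilon^{-1}$ | $b\approx\epsilon^{-1/2}$ |
| $0<\alpha+\beta<1/2$ | $\epsilon^{-2+2(\alpha+\beta)}$ | $b\approx\epsilon^{-3/2+2(\alpha+\beta)}$ |
| $\alpha=\beta=0$ | $\epsilon^{-2}$ | $b\approx\epsilon^{-3/2}$ |

Thus a dimension-free bound of the form (1) holds on this class exactly when $\alpha+\beta\ge1/2$. In the last row, knowing that $L^\star\le\epsilon$ does not improve the worst-case rate at all.

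## 5 Examples

**Theorem 4.**

*(a) A $d$-dimensional domain has $\kappa\le d$. The cube has $\kappa\ge d/(2\pi)$.*

*(b) An affine image of $\{X\in\mathbb R^{k\times k}:X\succeq0,\ \operatorname{tr}X=1\}$ has $\kappa\le2\log k$. This includes every polytope with $k$ vertices. The simplex with $k$ vertices has $\kappa=(2-o(1))\log k$.*

*(c) A domain with a $\nu$-self-concordant barrier has $\kappa\le24\nu$. In particular, a Euclidean ball has $\kappa\le24$.*

*(d) The non-negative part of the unit ball in $\mathbb R^d$ has $\kappa=\Theta(\sqrt d)$.*

So adding sign constraints to a ball raises the optimal constant by a factor of order $\sqrt d$. The simplex, whose barrier parameter is at least $k-1$, shows that $\kappa$ can be exponentially smaller than $\nu$.

Even when $\kappa$ is small, a new analysis of the usual algorithms would not be enough. Call a method *projected* if it produces each new point as $P_{\mathcal W}(w-\eta G)$ and outputs a convex combination of its points. Here $w$ is a convex combination of earlier points, chosen before the mini-batch is drawn, $G$ is that mini-batch's gradient at any point, and $\eta\ge0$ is arbitrary. This covers both Euclidean algorithms of [2] and the Euclidean method of [12].

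**Proposition 5.** *Let $\mathcal W$ be the simplex with $d=\lceil4\sqrt m\rceil$ vertices, and let $\ell(w,i)=w_i$ with $i$ uniform on $\{2,\dots,d\}$, so that $L^\star=0$. If $b\le2\sqrt m$, every projected method started at the center has expected error at least $1/(8\sqrt m)$.*

With the same projections and batch size, Algorithm 1 with $H=1$ has error $O(\log m/m)$ on this problem, by Theorems 1 and 4(b).

## 6 Summary

When losses are non-negative only on the domain, the benefit of a small optimal loss is governed by the cap constant. All of that benefit can be combined with acceleration and a linear mini-batch speed-up.

Two questions remain. Algorithm 1 evaluates two gradients on half of its examples, and we do not know whether one evaluation per example can give Theorem 1 on every domain. Also, Theorem 2 is asymptotic in $m$, while the finite-sample bound of Theorem 3 is a worst case over a class of domains. We have not determined the minimax error on each fixed domain for every pair $(m,L^\star)$.

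## References

[1] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[2] A. Cotter, O. Shamir, N. Srebro, K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. arXiv:1106.4574.

[3] R. D'Orazio, N. Loizou, I. Laradji, I. Mitliagkas. Stochastic mirror descent: convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize. arXiv:2110.15412.

[4] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[5] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[6] R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040.

[7] S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

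[8] L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

[9] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[10] S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction. *NIPS*, 2008.

[11] K. Khamaru. Stochastic optimization with constraints: a non-asymptotic instance-dependent analysis. arXiv:2404.00042.

[12] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[13] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

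[16] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[17] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[18] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

[19] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720.

[22] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[23] L. Zhang, T.-Y. Liu, Z.-H. Zhou. Adaptive regret of convex and smooth functions. arXiv:1904.11681.

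## A Generalizing to Other Norms

Let $\|\cdot\|$ be any norm, and measure gradients in its dual $\|\cdot\|_*$. Let $R:\mathcal W\to[0,D^2/2]$ be continuous and 1-strongly convex. Then $\mathcal W$ has diameter at most $2D$. The conjugate $R^*(\theta)=\max_{w\in\mathcal W}\{\langle\theta,w\rangle-R(w)\}$ has a 1-Lipschitz gradient, which equals the maximizer.

In Algorithm 1, replace $P_{\mathcal W}$ by $\nabla R^*$. The Euclidean case is $R=\frac12\|\cdot\|_2^2$. Theorems 1 and 2 and Lemma 3.1 (with $\|v\|_*$) hold in this generality, and we prove them in this form.

The optimization part of the argument uses neither the sign nor the bound of the losses. Let $e_k^\star$ be the average of $\nabla\ell(w^\star,z)-\nabla L(w^\star)$ over $k$ examples, and put

$$\psi(k)=\mathbb E\max_{w\in\mathcal W}\big\{\langle e^\star_k,w^\star-w\rangle-\tfrac12\Delta(w)\big\}.$$

**Theorem 6.** *Suppose that $\psi\le\bar\psi$ and that $k\bar\psi(k)$ is non-decreasing. Then for $n\ge2$,*

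$$\mathbb E\Delta(\hat w)\le C\epsilon_n,\qquad\text{where}\quad\epsilon_n:=\bar\psi(bn)+\frac{HD^2}{bn}+\frac{HD^2}{n^2}.$$

## B Complete Proofs

### B.1 The Upper Bound

**Proof of Theorem 6.** Define

$$B(x)=\Delta(x)-\langle\nabla L(w^\star),x-w^\star\rangle,\qquad B'(x)=\langle\nabla L(x),x-w^\star\rangle-\Delta(x),$$

and $S=B+B'$. Convexity and the optimality of $w^\star$ give $0\le B\le\Delta$ and $B'\ge0$. By Jensen's inequality and Lemma B.1,

$$\|\nabla L(x)-\nabla L(w^\star)\|_*^2\le\mathbb E\|\nabla\ell(x,z)-\nabla\ell(w^\star,z)\|_*^2\le HS(x).\tag{2}$$

Since $B$ is convex, (2) gives

$$B(x)\le B(y)+\sqrt{HS(x)}\,\|x-y\|\le\Delta(y)+\tfrac12S(x)+\tfrac H2\|x-y\|^2.$$

Therefore

$$S(x)\le2\Delta(y)+2B'(x)+H\|x-y\|^2.\tag{3}$$

*One stage.* Fix a stage of length $T$. Put $A_t=t(t+1)/2$ and $Q=\sum_{t\le T}t^2$, so that $T^3/3\le Q\le T^3$ and $TA_T\le\frac32Q$. Let

$$\sigma=\mathbb ES(s),\qquad\sigma'=Q^{-1}\sum_tt^2\,\mathbb ES(x_t).$$

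Then $\sigma'$ is the value of $\sigma$ in the next stage. Write $G_t=\nabla L(x_t)+e+\xi_t$, where $e=\bar G-\nabla L(s)$.

We have $y_t-x_t=\frac2{t+1}(w_t-w_{t-1})$. Smoothness between $x_t$ and $y_t$, and convexity between $x_t$ and $y_{t-1}$, give

$$A_t\Delta(y_t)\le A_{t-1}\Delta(y_{t-1})-tB'(x_t)+t\langle\nabla L(x_t),w_t-w^\star\rangle+H\|w_t-w_{t-1}\|^2.$$

The point $w_t$ minimizes $F_t=\sum_{i\le t}i\langle G_i,\cdot\rangle+\lambda R$. By strong convexity,

$$F_t(w_t)\ge F_{t-1}(w_{t-1})+\tfrac\lambda2\|w_t-w_{t-1}\|^2+t\langle G_t,w_t\rangle.$$

Sum both displays. Using $F_t(w_t)\le F_t(w^\star)$, $\lambda\ge2H$ and $\sum_{i\le t}iw_i=A_ty_t$, we obtain

$$\tfrac12A_t\Delta(y_t)+\sum_{i\le t}iB'(x_i)\le\frac{\lambda D^2}2+A_tZ+\sum_{i\le t}i\langle\xi_i,w^\star-w_i\rangle,\tag{4}$$

where $Z=\max_w\{\langle e,w^\star-w\rangle-\frac12\Delta(w)\}\ge0$.

*The noise in each step.* Given the past, $\xi_i=\frac1b\sum_{j\le b}\zeta_j$ for i.i.d. centered vectors $\zeta_j$. By (2), their second moment is at most $8H(S(x_i)+S(s))$. Deleting $\zeta_j/b$ from $G_i$ moves $w_i$ by at most $i\|\zeta_j\|_*/(\lambda b)$, to a point conditionally independent of $\zeta_j$. (Lemma 1 of [7] also treats the examples one at a time.) Hence

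$$\mathbb E\langle\xi_i,w^\star-w_i\rangle\le\frac{8Hi}{\lambda b}\big(\mathbb ES(x_i)+\sigma\big).$$

Since $8H/(\lambda b)\le1/(250T)$, the right side of (4) has expectation at most $U+A_t\mathbb EZ$, where

$$U=\frac{\lambda D^2}2+\frac{Q(\sigma+\sigma')}{250T}.$$

It follows that

$$\mathbb E\Delta(y_t)\le\frac{4U}{t^2}+2\mathbb EZ,\qquad\sum_{t\le T}t^2\,\mathbb EB'(x_t)\le TU+\tfrac32Q\,\mathbb EZ.\tag{5}$$

Now apply (3) to $(x_t,y_t)$, noting that $t\|x_t-y_t\|\le4D$. This gives

$$Q\sigma'\le10TU+7Q\,\mathbb EZ+16THD^2.\tag{6}$$

*The anchor noise.* Compute $e^\star_{bT}$ on the examples used for $\bar G$. Given $s$, the difference $e-e_{bT}^\star$ is an average of $bT$ i.i.d. centered vectors with second moment at most $4HS(s)$. By Lemma B.2,

$$\mathbb EZ\le\psi(bT)+2D\sqrt{\frac{H\sigma}{bT}}\le\psi(bT)+\frac{\sigma}{200}+\frac{200HD^2}{bT}.$$

Since $\lambda D^2/T^2\le C\epsilon_T$, inequality (6) becomes $\sigma'\le C\epsilon_T+\frac{\sigma+\sigma'}{25}+\frac{7\sigma}{200}$. Together with (5), this yields

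$$\sigma'\le C\epsilon_T+\sigma/8,\qquad\mathbb E\Delta(y_T)\le C(\epsilon_T+\sigma).$$

*All stages.* Initially $\sigma\le4HD^2\le4\epsilon_1$, and $\epsilon_T\le4\epsilon_{2T}$ for all $T$. By induction, $\sigma\le C'\epsilon_T$ at the start of every stage, for an absolute constant $C'$. The stages up to length $T$ use $4T-2$ rounds. So the last stage has $n/8<T\le n$, and $\epsilon_T\le64\epsilon_n$. ∎

**Proof of Lemma 3.1.** We may increase $H$ to $M/D^2$. If $f(x)=0$, then $x$ minimizes $f$, and we take $v=0$, $a_0(w)=\langle\nabla f(x),w-x\rangle$ and $\rho_0=M$.

Otherwise let $\theta=\sqrt{f(x)/M}$, and choose the integer $J\ge0$ with $2^{-J}\le\theta<2^{1-J}$. Put $\mathcal K_j=x+2^{-j}(\mathcal W-x)$ and $f_0=f$. For $j=0,\dots,J$, let $u_j$ minimize $f_j$ on $\mathcal K_j$, and set

$$p_j(w)=f_j(u_j)+\langle\nabla f_j(u_j),w-u_j\rangle,\qquad f_{j+1}=f_j-p_j.$$

Each $f_j$ is convex, $H$-smooth and non-negative on $\mathcal W$, and $\nabla f_{j+1}(u_j)=0$. The optimality of $u_j$ and the nesting of the $\mathcal K_j$ give

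$$0\le p_j(u_j)\le p_j\le f_j\le f\quad\text{on }\mathcal K_j.\tag{7}$$

Take $v=\nabla f_{J+1}(x)$. Then $\nabla f(x)=v+\sum_j\nabla p_j$, and $D\|v\|_*\le HD\|x-u_J\|\le2M\theta$, as required. Define

$$q_j(w)=2^j\big[p_j\big(x+2^{-j}(w-x)\big)-p_j(u_j)\big].$$

This affine function has gradient $\nabla p_j$ and minimum zero on $\mathcal W$. By (7) and convexity, $q_j(w)\le f(w)+(2^j-1)f(x)$. In particular we can take $a_0=q_0$ and $\rho_0=M$.

Let $j\ge1$. The midpoint of $x$ and $u_{j-1}$ lies in $\mathcal K_j$, so $p_j(x)+p_j(u_{j-1})\ge2p_j(u_j)$. Lemma B.1, applied to $f_j$ at $u_j$ and $u_{j-1}$, gives

$$\|\nabla p_j\|_*^2\le H\big(p_j(u_j)-p_j(u_{j-1})\big)\le H\big(p_j(x)-p_j(u_j)\big)\le Hf(x).$$

Hence $q_j\le2D\sqrt{Hf(x)}=2M\theta$ on $\mathcal W$. For $1\le k\le J$, set $a_k=q_{J+1-k}$ and $\rho_k=2M\theta\le4M2^{-J}$. Both claimed inequalities follow. ∎

**Proof of Theorem 1.** Apply Lemma 3.1 to each $\ell(\cdot,z)$ at $w^\star$, choosing minimizers measurably. This gives random $v$, $a_k$ and $\rho_k$, with unused terms set to zero. Write $P$ for expectation over $z$ and $P_m$ for the average over $m$ examples.

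Fix $\eta\in(0,\frac12]$ and put $\eta_k=\eta2^{k/2}/(32M)$. The lemma gives

$$\sum_k\eta_kP(\rho_ka_k)(w)\le\eta\big(L(w)+L^\star\big)\le\tfrac12\Delta(w)+2\eta L^\star.$$

In the expansion of $\langle e_m^\star,w^\star-w\rangle$, the terms evaluated at $w^\star$ have mean zero and do not depend on $w$. Therefore

$$\psi(m)\le2\eta L^\star+\mathbb E\max_w\langle(P-P_m)v,w\rangle+\sum_k\mathbb E\max_w\big\{(P-P_m)a_k(w)-\eta_kP(\rho_ka_k)(w)\big\}.$$

By Lemma B.2, the middle term is at most $4\sqrt{ML^\star/m}$. By Lemma B.4 with $\bar\rho=4\cdot2^{-k}M$, the sum is at most $C\kappa_hM/(\eta m)+\eta hM$. Optimizing over $\eta$ and using $\kappa_h\ge1/(2\pi)$,

$$\psi(m)\le C\left(\sqrt{\frac{\kappa_hM(L^\star+hM)}m}+\frac{\kappa_hM}m\right)\quad\text{for every }m.$$

Theorem 6 and $HD^2\le M$ complete the proof. ∎

### B.2 The Lower Bounds

**Proof of Theorem 2.** By Theorem 4(a), $\kappa$ is finite. Choose $a_1,\dots,a_N$ and $r$ with $\omega^2\ge\kappa r/2$. Put $A=\sum_ia_i$ and $a_0=0$, and let

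$$\phi(u)=\begin{cases}3r/2-u,&u\le r,\\(2r-u)_+^2/(2r),&u\ge r.\end{cases}$$

This function is convex, non-negative and $(1/r)$-smooth. With $p=\bar L/(Mr)$, define

$$\ell(w,i)=\tfrac M2\big(a_i(w)+p\,\phi(A(w))\big),\qquad i=0,\dots,N.$$

For small $\bar L$ these losses are admissible and $Np\le\frac12$.

For a distribution $q$ on $\{0,\dots,N\}$, let $L_q$ be the risk and $V(q)=\min_wL_q(w)$. At $q^0=(1-Np,p,\dots,p)$, the risk is $\frac{Mp}2(A+\phi(A))$. Its set of minimizers is exactly $\mathcal W_r$, and $V(q^0)=\frac34\bar L$. The function $V$ is Lipschitz. By Danskin's theorem, its derivative at $q^0$ in a direction $y$ with $\sum_iy_i=0$ is

$$\frac M2\min_{w\in\mathcal W_r}\sum_{i\ge1}y_ia_i(w).$$

Draw $q$ from the Dirichlet distribution with parameter $mq^0$, and then draw $m$ examples from $q$. If $\hat q$ is their empirical distribution, the posterior mean is $\bar q=(q^0+\hat q)/2$. Since $L_q$ is linear in $q$, every learner has average error at least $\mathbb EV(\bar q)-\mathbb EV(q)$.

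Let $\Sigma=\operatorname{diag}(q^0)-q^0q^{0\top}$. As $m\to\infty$, the vectors $\sqrt m(q-q^0)$ and $\sqrt m(\hat q-q)$ converge jointly to independent $N(0,\Sigma)$ vectors, and their second moments stay bounded. So $\sqrt m(\bar q-q^0)$ converges to $N(0,\Sigma/2)$. The directional delta method and uniform integrability give

$$\sqrt m\,\big(\mathbb EV(\bar q)-\mathbb EV(q)\big)\to\frac M2\Big(1-\frac1{\sqrt2}\Big)\,\mathbb E_{y\sim N(0,\Sigma)}\max_{\mathcal W_r}\sum_{i\ge1}y_ia_i.$$

The covariance of $(y_1,\dots,y_N)$ is $pI-p^2\mathbf 1\mathbf 1^\top\succeq\frac p2I$. By Jensen's inequality, the last expectation is at least $\sqrt{p/2}\,\omega$. The limit is therefore at least $0.07\sqrt{\kappa M\bar L}$.

Finally, $V(q)>\bar L$ has probability $O(1/m)$ by Chebyshev's inequality, and errors never exceed $M$. Discarding this event changes the average by $o(m^{-1/2})$, uniformly over learners. Since $0.07>1/15$, the theorem follows. ∎

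**Proof of Proposition 5.** Consider one step from $w$, and let $I$ be the set of sampled indices. The gradient $G$ is non-negative and supported on $I$. So the new point has coordinates $(w_j-\eta G_j+\tau)_+$ for some $\tau\ge0$. Summing over $j\notin I$ gives $(d-b)\tau\le\sum_{j\in I}w_j$. Hence

$$\mathbb E\tau\le\frac b{(d-1)(d-b)}\le\frac{4b}{d^2}.$$

The largest first coordinate among all points so far grows by at most $\tau$ in this step. Thus $\mathbb E\hat w_1\le1/d+4m/d^2\le\frac12$. Since $L(w)=(1-w_1)/(d-1)$, the claim follows. ∎

### B.3 Round Domains

**Proof of Theorem 3(i).** Write $a_i=c_i+t_i\delta(u_i,\cdot)$ with $c_i,t_i\ge0$ and unit vectors $u_i$. The inscribed ball gives $t_i\le\Lambda$. Put $t=\sum_it_i$, so that $\sum_it_i^2\le\Lambda t$. We may assume $t>0$. Let $y=r/t$, which is at least $h/\Lambda$ when $r\ge hN$.

If $y>1$, the diameter bound gives $\omega\le\Lambda\sqrt{\Lambda t}\le\Lambda^{3/2}\sqrt r$, which suffices. So let $y\le1$, and let $I,I'$ be independent indices with probabilities $t_i/t$. Every point $w$ of the cap has $\mathbb E\,\delta(u_I,w)\le y$.

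Fix $w_0$ in the cap and let $\bar u=\mathbb Eu_I$. For any $w$ in the cap, some $i$ has $\delta(u_i,w)+\delta(u_i,w_0)\le2y$. Also, $\langle\bar u,w-w_0\rangle=\mathbb E[\delta(u_I,w_0)-\delta(u_I,w)]$. Hence

$$\|w-w_0\|\le\Lambda(2y)^\alpha,\qquad|\langle\bar u,w-w_0\rangle|\le y.$$

Roundness at $w_0$ and Jensen's inequality give

$$\mathbb E\|u_I-\bar u\|^2\le\mathbb E\|u_I-u_{I'}\|^2\le\Lambda^2(2y)^{2\beta}.$$

Splitting each $u_i$ as $(u_i-\bar u)+\bar u$, we obtain

$$\omega\le\Lambda(2y)^\alpha\,\mathbb E\Big\|\sum_ig_it_i(u_i-\bar u)\Big\|+y\,\mathbb E\Big|\sum_ig_it_i\Big|\le\sqrt{\Lambda t}\,\big(\Lambda^2(2y)^{\alpha+\beta}+y\big)\le3\Lambda^{5/2}\sqrt t\,y^\gamma.$$

So $\omega^2/r\le9\Lambda^5y^{2\gamma-1}$, which gives both claims. ∎

**Proof of Theorem 3(ii).** Scaling the losses down lowers $\epsilon$, so it suffices to treat one $\epsilon$ of the stated order. By Lemma B.5, the unit ball is $(\alpha,\beta,10)$-round for all $\alpha,\beta$. Example 1 then settles the case $\gamma=\frac12$.

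Suppose $\gamma=\alpha+\beta<\frac12$. Set $d=2m$ and

$$r=(256d)^{-1/(2-2\gamma)},\quad\rho=r^\alpha,\quad\sigma=r^\beta/2,\quad K=\rho^2/r\ge1,\quad\mu=r^{1-2\beta}\le1.$$

Then $\sigma\rho/\sqrt d=8r$ and $9r\le1$. In $\mathbb R^{d+1}$, with basis $e_0,\dots,e_d$, let $x=\sqrt{1-\sigma^2}\,e_0$ and $u_{i,\pm}=x\pm\sigma e_i$ for $1\le i\le d$. Write $\mathsf B(c,a)$ for the ball with center $c$ and radius $a$. Define $\mathcal W=\mathcal V_1+\mathcal V_2+\mathcal V_3$, where

$$\begin{aligned}
\mathcal V_1&=\mathsf B(0,\rho)\cap\mathsf B(-Ke_0,K+r)\cap\bigcap_{i,\pm}\mathsf B(-Ku_{i,\pm},K+9r),\\
\mathcal V_2&=\bigcap_{i,\pm}\mathsf B(\pm\sigma e_i,1),\qquad\mathcal V_3=\mathsf B(0,\mu).
\end{aligned}$$

Then $\mathsf B(0,\frac12)\subset\mathcal W\subset\mathsf B(0,3)$. If $w=v_1+v_2+v_3$ with $v_j\in\mathcal V_j$, then $\delta(u,w)=\sum_j\delta_j(u,v_j)$, where $\delta_j\ge0$ is the function $\delta$ of $\mathcal V_j$.

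*The first roundness inequality.* Let $y=\delta(u,w)+\delta(u,w')$. By Lemma B.5(a), the $\mathcal V_1$ components of $w$ and $w'$ are at distance at most

$$\min\{2\rho,4\sqrt{Ky}\}\le4\rho\min\{1,\sqrt{y/r}\}\le4y^\alpha.$$

Each other pair of components is at distance at most $\min\{2,2\sqrt{2y}\}\le3y^\alpha$. The total is at most $10y^\alpha$.

*The second roundness inequality.* Let $y=\delta(u,w)+\delta(u',w)$. The case $y\ge1$ is trivial. If $y\le r$, Lemma B.5(b) for $\mathcal V_3$ gives $\|u-u'\|\le2\sqrt{y/\mu}\le2y^\beta$.

Let $r<y<1$, and let $x_u$ maximize $\langle u,\cdot\rangle$ on $\mathcal V_2$. By the KKT conditions, $u=(x_u-c)/\|x_u-c\|$ for a convex combination $c$ of the centers of active balls. Here $\|c\|\le\sigma$ and $|\|x_u-c\|-1|\le2\sigma$, so $\|u-x_u\|\le3\sigma$. Lemma B.5(a) gives $\|x_u-v_2\|\le\sqrt{2y}$. The same holds for $u'$, so $\|u-u'\|\le6\sigma+2\sqrt{2y}\le6y^\beta$.

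*The learning problem.* Draw hidden signs $s\in\{\pm1\}^d$ uniformly. An example is $(i,s_i)$ with $i$ uniform, and its loss is $\delta(u_{i,s_i},w)/6\in[0,1]$.

The point $q=\frac\rho{\sqrt d}\sum_is_ie_i$ lies in $\mathcal V_1$, because $\|q+Ke_0\|^2=K^2+Kr$ and $\|q+Ku_{i,\pm}\|^2\le K^2+17Kr$. Since this holds for every $s$, we have $8r\le\max_{\mathcal V_1}\langle u_{i,\pm},\cdot\rangle\le9r$. For $u=u_{i,s_i}$,

$$\delta_1(u,q)\le r,\qquad\delta_2(u,x)=0,\qquad\delta_3(u,\mu e_0)\le\mu\sigma^2=r/4.$$

Hence $6L^\star\le5r/4$.

On the other hand, every $v_1\in\mathcal V_1$ has $\langle e_0,v_1\rangle\le r$. So every $w\in\mathcal W$ satisfies

$$\tfrac12\big(\delta(u_{i,+},w)+\delta(u_{i,-},w)\big)\ge8r-\langle x,v_1\rangle\ge7r.$$

At least half of the signs are unseen, so $6\,\mathbb EL(\hat w)\ge7r/2$. Thus $L^\star\le r/3$, while for some $s$ the error is at least $3r/8>r/3$. Take $\epsilon=r/3$. ∎

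### B.4 Cap Constants

For a list $a_1,\dots,a_N$ as in Definition 1 and $\eta>0$, write

$$\Gamma(\eta)=\mathbb E\max_{w\in\mathcal W}\sum_i(g_i-\eta)a_i(w).$$

Since $\omega\le\Gamma(\eta)+\eta r$, a bound $\Gamma(\eta)\le k/\eta$ for all lists and all $\eta$ implies $\kappa\le4k$.

**Proof of Theorem 4.** (a) On a cap, the vectors $(a_i(w))_i$ have norm at most $\sqrt r$ and lie in an affine subspace of dimension at most $d$. The component of $g$ orthogonal to its direction space contributes a constant of mean zero. So $\omega\le\sqrt{dr}$. On $[0,1]^d$, the choice $a_i=w_i$, $r=d$ gives $\omega=d/\sqrt{2\pi}$.

(b) Affine functions and caps pull back under affine surjections, so taking an affine image cannot increase $\kappa$. On the matrix set, $a_i(X)=\operatorname{tr}(A_iX)$ with $0\preceq A_i\preceq I$. For symmetric matrices $B,B_i$, we have [20]

$$\mathbb E\operatorname{tr}\exp\Big(B+\sum_ig_iB_i\Big)\le\operatorname{tr}\exp\Big(B+\tfrac12\sum_iB_i^2\Big).$$

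With Jensen's inequality, this gives $e^{2\eta\Gamma(\eta)}\le\operatorname{tr}\exp(2\eta^2\sum_i(A_i^2-A_i))\le k$. Hence $\kappa\le2\log k$. The simplex is the set of diagonals of these matrices, and a polytope is an image of a simplex. On the simplex, $a_i=w_i$ and $r=1$ give $\omega=\mathbb E\max_{i\le k}g_i\sim\sqrt{2\log k}$.

(c) Let the barrier $F$ attain its minimum value $0$ at $w_c$. We use two standard facts [16]:

- $F((1-t)w+tw_c)\le\nu\log(1/t)$ for $w\in\mathcal W$ and $t\in(0,1]$.
- Dikin ellipsoids lie in $\mathcal W$. Hence $\nabla^2F\succeq\nabla a\nabla a^\top/a^2$ for every non-zero affine $a:\mathcal W\to[0,1]$.

Define $\Psi(w)=\int_0^{1/2}F((1-t)w+tw_c)\,dt$. Then $0\le\Psi\le\nu$, and in the interior of $\mathcal W$,

$$\nabla^2\Psi(w)\succeq\frac14\int_0^{1/2}\frac{\nabla a\nabla a^\top}{(a(w)+t)^2}\,dt\succeq\frac{\nabla a\nabla a^\top}{12\,a(w)}.$$

For $\varepsilon>0$ and an affine function $\theta$, let $\Phi(\theta)=\max_w(\theta-\Psi-\varepsilon F)(w)$. The maximum is attained at a unique interior point $w_\theta$. The derivatives of $\Phi$ in direction $a$ satisfy

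$$\partial_a\Phi=a(w_\theta),\qquad\partial_a^2\Phi=\nabla a^\top\big[\nabla^2(\Psi+\varepsilon F)(w_\theta)\big]^{-1}\nabla a\le12\,a(w_\theta).$$

Gaussian integration by parts now gives

$$\frac d{dt}\,\mathbb E\,\Phi\Big(\frac\eta6\sum_i(\sqrt t\,g_i-\eta t)a_i\Big)=\sum_i\mathbb E\Big[\frac{\eta^2}{72}\partial^2_{a_i}\Phi-\frac{\eta^2}6\partial_{a_i}\Phi\Big]\le0.$$

So the value at $t=1$ is at most $\Phi(0)\le0$. Letting $\varepsilon\downarrow0$, monotone convergence gives $\frac\eta6\Gamma(\eta)\le\nu$. For the unit ball, $-\log(1-\|w\|^2)$ is a barrier with $\nu=1$.

(d) Take $a_i=w_i$ and $r=\sqrt d$. The point with coordinates $\mathbf 1\{g_i>0\}/\sqrt d$ shows that $\omega\ge\sqrt{d/(2\pi)}$. Hence $\kappa\ge\sqrt d/(2\pi)$.

For the upper bound, write $a_i(w)=\langle p_i,w\rangle+(c_i-\langle q_i,w\rangle)$, where $p_i,q_i\ge0$ have disjoint supports. Since $a_i\in[0,1]$ on the domain, $\|p_i\|\le1$ and $\|q_i\|\le c_i\le1$. The second summand lies in $[0,2]$ on the whole unit ball. By (c) and Lemma B.3, these summands contribute at most $C/\eta$ to $\Gamma(\eta)$.

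The first summands contribute at most $\mathbb E\|Y_+\|$, where $Y=\sum_i(g_i-\eta)p_i$. Each coordinate satisfies $\mathbb Ee^{2\eta Y_j}=\exp(2\eta^2\sum_i(p_{ij}^2-p_{ij}))\le1$, so $\mathbb E(Y_j)_+^2\le\eta^{-2}$. Thus $\Gamma(\eta)\le(\sqrt d+C)/\eta$. ∎

### B.5 Some Technical Lemmas

Lemma B.1 is a local form of the Baillon–Haddad inequality, Lemma B.2 follows [10], and Lemma B.5 is standard. Lemmas B.3 and B.4 use localization [1] and offset symmetrization [13].

**Lemma B.1.** *If $f$ is convex and $H$-smooth on $\mathcal W$, then $\|\nabla f(x)-\nabla f(y)\|_*^2\le H\langle\nabla f(x)-\nabla f(y),x-y\rangle$ for all $x,y\in\mathcal W$.*

*Proof.* By continuity and mollification, we may assume that $x,y$ are interior and that $f$ is $C^2$ near the segment joining them. Then $\nabla f(x)-\nabla f(y)=Q(x-y)$ for the averaged Hessian $Q$, and $0\le u^\top Qu\le H\|u\|^2$. Cauchy–Schwarz for $Q$ gives $(u^\top Q(x-y))^2\le H\|u\|^2(x-y)^\top Q(x-y)$. Maximize over unit vectors $u$. ∎

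**Lemma B.2.** *For independent centered vectors $\zeta_j$, we have $\mathbb E\max_{w\in\mathcal W}\langle\sum_j\zeta_j,w\rangle\le D\,(\sum_j\mathbb E\|\zeta_j\|_*^2)^{1/2}$.*

*Proof.* For any $\eta>0$, the maximum is at most $\eta^{-1}(D^2/2+R^*(\eta\sum_j\zeta_j))$. Apply the smoothness of $R^*$ one summand at a time, starting from $R^*(0)\le0$. This gives $\mathbb ER^*(\eta\sum_j\zeta_j)\le\frac{\eta^2}2\sum_j\mathbb E\|\zeta_j\|_*^2$. Optimize over $\eta$. ∎

**Lemma B.3.** *For affine functions $a_i:\mathcal W\to[0,\rho_i]$ and $\eta>0$,*

$$\mathbb E\max_w\sum_{i=1}^N(g_i-\eta\rho_i)a_i(w)\le\frac{C\kappa_h}\eta+\eta h\sum_i\rho_i^2.$$

*Proof.* First let all $\rho_i=1$. Put $r_j=2^j(16\kappa_h/\eta^2+hN)$ for $j\ge0$, and let $X_j$ be the maximum of $\sum_ig_ia_i$ on $\mathcal W_{r_j}$, omitting empty caps. Sorting points by the first cap containing them bounds the maximum in the lemma by

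$$\eta r_0/2+\sum_j(X_j-\eta r_j/2)_+.$$

We have $\mathbb EX_j\le\sqrt{\kappa_hr_j}\le\eta r_j/4$, and $X_j$ is $\sqrt{r_j}$-Lipschitz in $g$. By Gaussian concentration, the $j$-th term has expectation at most

$$\int_{\eta r_j/4}^\infty e^{-t^2/(2r_j)}dt\le\frac4\eta\,e^{-2^{j-1}\kappa_h}.$$

Since $\kappa_h\ge1/(2\pi)$, these sum to at most $C\kappa_h/\eta$.

Next let $\rho_i^2=k_i/q$ for positive integers $k_i,q$. Apply the first case to $k_i$ copies of each $a_i/\rho_i$, with parameter $\eta/\sqrt q$, and divide by $\sqrt q$. General $\rho_i$ follow by approximation from above. ∎

**Lemma B.4.** *Let $(a,\rho)$ be random, with $a:\mathcal W\to[0,\rho]$ affine and $\rho\le\bar\rho\le2/\eta$. Then*

$$\mathbb E\max_w\big\{(P-P_m)a(w)-\eta P(\rho a)(w)\big\}\le\frac{C\kappa_h}{\eta m}+\eta h\bar\rho^2.$$

*Proof.* With $\chi=1-\eta\rho/2\in[0,1]$, the expression in braces equals

$$(P-P_m)(\chi a)-\tfrac\eta2(P+P_m)(\rho a).$$

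Introduce a ghost sample and exchange the paired examples according to independent signs $\varepsilon_i$. This bounds the expectation by $\frac2m\mathbb E\max_w\sum_i(\varepsilon_i\chi_i-\frac\eta2\rho_i)a_i(w)$. Given the sample, $\varepsilon_i\chi_i$ is dominated by $2g_i$ in convex order. The bound becomes $\frac4m\mathbb E\max_w\sum_i(g_i-\frac\eta4\rho_i)a_i(w)$, and Lemma B.3 applies. ∎

**Lemma B.5.** *(a) Let $\mathcal V$ be a finite intersection of Euclidean balls of radii at most $a$, with non-empty interior. If $x_u$ maximizes $\langle u,\cdot\rangle$ on $\mathcal V$ for a unit vector $u$, then $\|v-x_u\|^2\le2a\,\delta(u,v)$ for all $v\in\mathcal V$.*

*(b) On $\mathsf B(0,\mu)$, we have $\|u-u'\|^2\le4(\delta(u,v)+\delta(u',v))/\mu$.*

*Proof.* (a) The KKT conditions give $u=\sum_j\lambda_j(x_u-c_j)/r_j$, summed over the active balls $\mathsf B(c_j,r_j)$, with $\lambda_j\ge0$. Taking norms shows $\sum_j\lambda_j\ge1$. Membership of $v$ in an active ball gives $\|v-x_u\|^2\le2\langle x_u-c_j,x_u-v\rangle$. Multiply by $\lambda_j/r_j$ and sum.

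(b) With $y=\delta(u,v)+\delta(u',v)$, we have $\|u+u'\|\ge2-y/\mu$. Therefore $\|u-u'\|^2=4-\|u+u'\|^2\le4(2-\|u+u'\|)\le4y/\mu$. ∎
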